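\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[boxed,ruled,lined]{algorithm2e}

\def\bE{\mathbb{E}}
\def\bR{\mathbb{R}}
\def\cG{\mathcal{G}}
\def\cQ{\mathcal{Q}}
\def\cV{\mathcal{V}}
\def\eps{\varepsilon}
\def\err{\mathrm{err}}

\newtheorem{assum}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}
\newtheorem{thm}{Theorem}
\newtheorem{prob}{Problem}
\newtheorem{defi}{Definition}

\begin{document}
\title{Distributed Algorithms for Scenario Problems with a Nearly Minimax Convergence Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to logarithmic factors, the best dimension-free rate at which a network of processors can solve the scenario problem (SP) of a robust convex optimization (RCO) in $n$ variables. Each node holds at most $s$ sampled constraints. In one round it evaluates one of them and broadcasts $n+1$ numbers over a strongly connected directed graph of diameter $D$. For this setting, You, Tempo and Xie proved almost sure convergence, at a rate whose constants depend on the graph and on the regularity of the constraints. We design an algorithm under which all nodes converge almost surely to the optimal solution nearest to the initial point. After $k$ rounds, with high probability, both the optimality gap and the largest constraint violation are
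$$\widetilde O\big(1/\sqrt k+D/k+(s/k)^{3/2}\big).$$
The first term does not depend on the network or the sample size and carries only doubly logarithmic factors in $k$. No spectral, regularity or Slater constant appears. We also show that, on every strongly connected graph, no randomized algorithm can avoid any of the three terms.
\end{abstract}

\section{INTRODUCTION}
In robust convex optimization (RCO), a decision must satisfy a convex constraint for every value of an uncertain parameter. The scenario approach \cite{CC,CG} keeps only $N$ randomly sampled values. The resulting scenario problem (SP) comes with a probabilistic guarantee, but a strong guarantee needs a large $N$, and it is then natural to divide the constraints among many processors.

You, Tempo and Xie \cite{YTX} showed that very simple processors suffice. In their algorithm for directed graphs, a node evaluates one local constraint and broadcasts one vector per iteration. All nodes converge almost surely to a common optimal solution \cite[Theorem 3]{YTX}, at the rate $O(1/\sum_{t\le k}\zeta^t)$ for square-summable stepsizes $\zeta^t$. Convergence over time-varying graphs is proved in \cite{XYT,MFGP}. These results do not say how the best achievable rate depends on the network and on the local sample sizes.

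This paper answers that question. Let $D$ be the diameter of the graph and $s$ the largest number of constraints in a node. In high dimension, and up to logarithmic factors,
\begin{equation}\label{eq:time}
\eps^{-2}+D\,\eps^{-1}+s\,\eps^{-2/3}
\end{equation}
rounds are necessary and sufficient for relative accuracy $\eps$. Thus the SP is about as easy as a problem with one processor and one constraint whenever $D\le\eps^{-1}$ and $s\le\eps^{-4/3}$.

Two parts of (\ref{eq:time}) have known counterparts. An \emph{average} of nonsmooth functions can be minimized over an undirected graph with $O(\eps^{-1})$ communication phases and $O(\eps^{-2})$ local sub-gradients \cite{SBB,LLZ}. A \emph{single} processor can minimize a maximum of $s$ functions with $\widetilde O(s\eps^{-2/3}+\eps^{-2})$ evaluations \cite{CJJS,ACJJS}. The first kind of method, applied to a local maximum, evaluates all local constraints for each sub-gradient. The second uses long sequences of adaptive samples, each of which would have to cross the network. We obtain both savings at once in three steps.

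First, the SP is reduced to a few min-max problems by a search that needs no bound on the Lagrange multipliers. Each min-max problem is smoothed inside the nodes and again across the nodes.

Second, the network estimates the gradient of the smoothed function with mean squared error $O(1/T)$ in $O(T+D)$ rounds. It only forwards the smallest of some random keys. It therefore needs no weighting matrix, identifiers or out-degrees, and it does not matter whether the graph is balanced.

Third, the estimates drive an accelerated method whose $\widetilde O(\eps^{-1})$ query points form only $\widetilde O(\eps^{-2/3})$ small clusters. A node evaluates all of its constraints once per cluster.

Section \ref{sec:rco} states the SP and our assumptions. Section \ref{sec:scheme} describes the computing model and reformulates the SP. Section \ref{sec:alg} gives the algorithm, proves its convergence and compares it with earlier work. Section \ref{sec:lb} proves the lower bound. Section \ref{sec:ex} contains an example, and Section \ref{sec:con} concludes.

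{\bf Notation:} A prime denotes transposition, $\|\cdot\|$ is the Euclidean norm, $\Pi_\Theta$ is the projection onto $\Theta$, and $a_+=\max\{a,0\}$. We put $A_t=t(t+1)/2$ and $H_t=\sum_{l=1}^t1/l$, with $H_0=0$. Constants in $O(\cdot)$ are absolute unless stated otherwise, and $\widetilde O(\cdot)$ also hides logarithmic factors.

\section{Robust Convex Optimization and Its Scenario Problem}\label{sec:rco}
\subsection{The Scenario Problem}
Let $\Theta\subseteq\bR^n$ be closed and convex, and let $f(\cdot,q):\bR^n\to\bR$ be convex for each $q\in\cQ$. The RCO minimizes $c'\theta$ over the points $\theta\in\Theta$ that satisfy $f(\theta,q)\le0$ for all $q\in\cQ$. Given samples $q^{(1)},\dots,q^{(N)}$, write $f_i=f(\cdot,q^{(i)})$. The SP is
\begin{equation}\label{eq:sp}
\min_{\theta\in\Theta}\ c'\theta\quad\text{subject to}\quad f_i(\theta)\le0,\quad i=1,\dots,N.
\end{equation}
The choice of $N$ is treated in \cite{CG}. Here the samples are fixed, and all probabilities refer to the random choices of an algorithm.

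\subsection{Assumptions and Accuracy}
A \emph{query} of $f_i$ at $\theta\in\Theta$ returns $f_i(\theta)$ and a sub-gradient, selected by a fixed measurable rule.

\begin{assum}[Boundedness]\label{as:bd}
The SP is feasible and $\Theta$ has diameter at most $R$. The vector $c$ and all returned sub-gradients have norm at most $G$.
\end{assum}

\begin{assum}[Interior point]\label{as:sl}
Some $\hat\theta\in\Theta$ satisfies $f_i(\hat\theta)<0$ for $i=1,\dots,N$.
\end{assum}

Assumption \ref{as:sl} is used only for the convergence of the iterates, and not for the rate. Unbounded sets $\Theta$ are covered by Corollary \ref{cor:free}. Let $c^*$ be the optimal value of (\ref{eq:sp}). Fix an initial point $\theta^\circ\in\Theta$, and let $\theta^*$ be the optimal solution nearest to it.

\begin{defi}[Error]
For $\theta\in\Theta$, let $v(\theta)=\max_{1\le i\le N}f_i(\theta)_+$ and $\err(\theta)=\max\{c'\theta-c^*,\,v(\theta)\}$.
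\end{defi}

The error vanishes exactly at the optimal solutions. Under Assumption \ref{as:bd} it is at most $GR$.

\section{Distributed Computation Model for Scenario Problems}\label{sec:scheme}
\subsection{Computing Nodes}
The constraints are partitioned among the nodes $\cV=\{1,\dots,m\}$ of a directed graph $\cG$. Node $j$ holds $n_j$ of them, where $1\le n_j\le s$.

\begin{assum}[Strong connectivity]\label{as:con}
Every node can reach every other node along a directed path of at most $D$ edges, where $D\ge1$.
\end{assum}

\begin{prob}[Distributed scheme]\label{prob}
All nodes know $c$, $\Theta$, $\theta^\circ$ and the bounds $G,R,D,s,N$. In each synchronous round, every node
\begin{enumerate}
\item[(a)] makes at most one query, to one of its own constraints, and then
\item[(b)] broadcasts a packet of at most $n+1$ real numbers to its out-neighbors.
\end{enumerate}
After round $k$, node $j$ holds an estimate $\theta_j^k\in\Theta$. The aim is to make every $\err(\theta_j^k)$ small.
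\end{prob}

A round corresponds to one iteration of \cite[Algorithm 2]{YTX}. In a \emph{scan} at a point $a$, every node queries all of its constraints at $a$, which takes $s$ rounds. After a scan and $D$ rounds of forwarding the largest value seen, all nodes know $v(a)$.

In the algorithms and their analysis we rescale the variables and functions so that $G=R=1$.

\subsection{Reformulation as Smooth Min-max Problems}
For an integer $p\ge1$, define
\begin{equation}\label{eq:pen}
\eps_p=2^{-p},\quad \alpha_p=\eps_p\ln(p+1),\quad f_0(\theta)=c'\theta+\frac{\alpha_p}{2}\|\theta-\theta^\circ\|^2,\quad \Phi_l=2^{-l}f_0+v,
\end{equation}
where $l=0,\dots,p+1$. The quadratic term is the usual Tikhonov regularization and serves to select $\theta^*$. Since $\alpha_p\le1$, we have $\|\nabla f_0\|\le2$ on $\Theta$.

Suppose that for any $l$ we can request a point $\vartheta_l\in\Theta$ together with $v_l=v(\vartheta_l)$. The \emph{penalty search} requests $l=0$ and $l=p+1$, and returns $\vartheta_0$ if $v_0\le2\eps_p$ or $v_{p+1}>2\eps_p$. Otherwise it finds by bisection an index $l$ with $v_l>2\eps_p\ge v_{l+1}$. It then returns $\mu\vartheta_l+(1-\mu)\vartheta_{l+1}$, where $\mu\in[0,1]$ solves $\mu v_l+(1-\mu)v_{l+1}=2\eps_p$. The search makes at most $2+\lceil\log_2(p+1)\rceil\le p+2$ requests.

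\begin{lem}[Penalty search]\label{lem:pen}
If every requested point satisfies $\Phi_l(\vartheta_l)\le\min_\Theta\Phi_l+\eps_p$, then the returned point $\theta$ satisfies
\begin{equation}\label{eq:good}
f_0(\theta)\le f_0(\theta^*)+\eps_p\quad\text{and}\quad v(\theta)\le2\eps_p.
\end{equation}
\end{lem}
\begin{proof}
Comparing $\vartheta_l$ with $\theta^*$ gives
$$f_0(\vartheta_l)-f_0(\theta^*)\le2^l(\eps_p-v_l).$$
The left side is at least $-2$, so $v_{p+1}\le2\eps_p$. If $v_0\le2\eps_p$, the case $l=0$ gives (\ref{eq:good}). Otherwise, since $v_{l+1}\ge0$, both indices $i\in\{l,l+1\}$ found by bisection satisfy $f_0(\vartheta_i)-f_0(\theta^*)\le2^l(2\eps_p-v_i)$. By convexity, $f_0(\theta)\le f_0(\theta^*)$ and $v(\theta)\le2\eps_p$.
\end{proof}

Let node $j$ form the function $(2^{-l}f_0+f_i)/3$ for each of its constraints, and also its own copy of $2^{-l}f_0/3$. Denote these functions by $\phi_i$, $i\in I_j$. There are at most $2N$ of them in total, and their returned sub-gradients have norm at most one. Minimizing $\Phi_l/3$ is the min-max problem
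\begin{equation}\label{eq:mm}
\min_{x\in\Theta}F(x),\qquad F(x)=\max_{j\in\cV}\max_{i\in I_j}\phi_i(x).
\end{equation}
For $\tau\in(0,1)$, we smooth $F$ by setting
$$
S_j(y)=\tau\ln\sum_{i\in I_j}e^{\phi_i(y)/\tau},\qquad
h_j(x)=\min_{y\in\Theta}\Big\{S_j(y)+\frac{\|y-x\|^2}{2\tau}\Big\},\qquad
S(x)=\tau\ln\sum_{j\in\cV}e^{h_j(x)/\tau}.
$$
The function $S_j$ is convex and is $1$-Lipschitz on $\Theta$. We use the standard properties of the Moreau envelope \cite{Mor}: $h_j$ is convex, its gradient is $1/\tau$-Lipschitz, and the minimum is attained at $x-\tau\nabla h_j(x)$. Hence $S$ is convex, and
$$\nabla S(x)=\sum_j\pi_j\nabla h_j(x),\qquad \pi_j=e^{(h_j(x)-S(x))/\tau},\qquad\sum_j\pi_j=1.$$

\begin{lem}[Smoothing]\label{lem:sm}
For $x,z\in\Theta$, we have $S_j(x)-\tau/2\le h_j(x)\le S_j(x)$ and $\|\nabla h_j(x)\|\le1$. Moreover,
\begin{gather}
F(x)-\tau/2\le S(x)\le F(x)+\tau\ln(2N),\label{eq:apx}\\
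S(z)\le S(x)+\nabla S(x)'(z-x)+\|z-x\|^2/\tau.\label{eq:sm}
\end{gather}
\end{lem}
\begin{proof}
The bounds on $h_j$ follow from the Lipschitz property of $S_j$, and they imply (\ref{eq:apx}). If $y$ attains $h_j(x)$, strong convexity gives $\|y-x\|^2/\tau\le S_j(x)-S_j(y)\le\|y-x\|$. Thus $\|\nabla h_j(x)\|\le1$. Finally, with $d=z-x$,
$$S(z)-S(x)\le\frac{\|d\|^2}{2\tau}+\tau\ln\sum_j\pi_je^{\nabla h_j(x)'d/\tau}.$$
Hoeffding's lemma states that $\ln\bE e^Y\le\bE Y+b^2/2$ if $|Y|\le b$. With $b=\|d\|/\tau$ it gives (\ref{eq:sm}).
\end{proof}

\section{Distributed Accelerated Algorithms for Directed Graphs}\label{sec:alg}
\subsection{Distributed Accelerated Sampling Algorithm}
We first estimate $\nabla S(x)$ at a point $x\in\Theta$ known to all nodes. Suppose that a scan has been made at an \emph{anchor} $a\in\Theta$ with $\|x-a\|\le\tau$. Node $j$ then knows the probability distribution
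$$\nu_j(i)=e^{(\phi_i(a)-S_j(a))/\tau},\qquad i\in I_j.$$
Fix an integer $T\ge\ln(1/\tau)$. A \emph{local run} of node $j$ starts from $y_1=x$ and does the following for $t=1,\dots,T$. The node draws $i$ from $\nu_j$, queries $\phi_i$ at $y_t$, and accepts the draw with probability
\begin{equation}\label{eq:acc}
\exp\big((\phi_i(y_t)-\phi_i(a))/\tau-2\big).
\end{equation}
It repeats this until a draw is accepted, calls the accepted sub-gradient $d_t$, and sets
$$y_{t+1}=\Pi_\Theta\Big(x-\frac{\tau}{A_t}\sum_{l=1}^tl\,d_l\Big).$$
Since $\|y_t-x\|\le\tau$, the number (\ref{eq:acc}) lies in $[e^{-4},1]$. The run returns
$$\bar y=\frac1{A_T}\sum_{t=1}^Tt\,y_t\quad\text{and}\quad g=\frac{x-y_{T+1}}{\tau}.$$
A run that is unfinished after $900T$ queries is cut off and returns $\bar y=x$ and $g=0$. In both cases $\|\bar y-x\|\le\tau$ and $\|g\|\le1$.

Algorithm \ref{alg:est} combines the local runs in $1802T+D$ rounds. The rate $\rho_j$ estimates $e^{h_j(x)/\tau}$, so each of the smallest keys comes from node $j$ with probability close to $\pi_j$.

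\begin{algorithm}[ht]
\caption{Distributed gradient estimate at $x$, executed by every node $j$}\label{alg:est}
\begin{enumerate}
\item {\bf Local runs:} Make two independent local runs. Keep $g_j$ from the first and $\bar y_j$ from the second.
\item {\bf Local rate:} Draw $i_1,\dots,i_T$ independently from $\nu_j$ and compute
$$\rho_j=\exp\Big(\frac{S_j(a)}{\tau}+\frac{\|\bar y_j-x\|^2}{2\tau^2}\Big)\cdot\frac1T\sum_{t=1}^Te^{(\phi_{i_t}(\bar y_j)-\phi_{i_t}(a))/\tau}.$$
\item {\bf Keys:} Generate the first $T$ arrival times of a Poisson process of rate $\rho_j$. Call them keys, and attach $g_j$ to each.
\item {\bf Information exchange:} Wait until $1801T$ rounds have passed. In each of the next $D+T$ rounds, broadcast the smallest known key that this node has not yet broadcast, if there is one, with its vector.
\item {\bf Return} the mean $\hat g$ of the vectors attached to the $T$ smallest known keys.
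\end{enumerate}
\end{algorithm}

Algorithm \ref{alg:mm} uses these estimates to solve (\ref{eq:mm}). For an accuracy $\eps\in(0,1)$, and with $C_0=4\cdot10^6$, its parameters are
\begin{equation}\label{eq:par}
\begin{gathered}
\ell=1+\ln(2N),\quad\tau=\eps/\ell,\quad\gamma=\eps^{2/3}/2,\quad\lambda_r=(1-\gamma)^r,\quad J=\min\{r:\lambda_r\le\eps\},\\
M_r=\big\lceil4\gamma/\sqrt{\tau\lambda_r}\,\big\rceil,\quad K=\textstyle\sum_{r=1}^JM_r,\quad H=1+\ln K,\\
T=\lceil4C_0K/\ell+\ln(1/\tau)\rceil,\quad P=J+\big\lceil28\gamma H\sqrt J/\tau\big\rceil.
\end{gathered}
\end{equation}
All nodes obtain the same estimates (Lemma \ref{lem:flood}), so they hold the same iterates and scan at the same times. The weight $\beta_t$ increases along the harmonic numbers. This costs only a factor of two in the analysis, and it will bound the length of the path of the query points.

\begin{algorithm}[ht]
\caption{Distributed accelerated algorithm for the min-max problem}\label{alg:mm}
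\begin{enumerate}
\item {\bf Initialization:} Set $x^0=z^0=\theta^\circ$. Perform steps 2--4 for $r=1,\dots,J$.
\item {\bf Outer step:} Put $M=M_r$, $u_0=\bar u_0=z^{r-1}$, $\beta_t=\lambda_rA_M(1+H_t/H_M)$ and $X(u)=(1-\gamma)x^{r-1}+\gamma u$.
\item {\bf Inner steps:} For $t=1,\dots,M$:
\begin{itemize}
\item Set $w_t=(A_{t-1}\bar u_{t-1}+t\,u_{t-1})/A_t$.
\item If $t=1$ or $\|X(w_t)-a\|>\tau$, set $a=X(w_t)$ and scan at $a$.
\item Obtain $\hat g_t$ from Algorithm \ref{alg:est} at $X(w_t)$.
\item Set $u_t=\Pi_\Theta\big(u_0-\frac{\gamma}{\beta_t}\sum_{l=1}^tl\,\hat g_l\big)$ and $\bar u_t=(A_{t-1}\bar u_{t-1}+t\,u_t)/A_t$.
\end{itemize}
\item {\bf Update:} Set $x^r=X(\bar u_M)$ and $z^r=u_M$.
\item {\bf Return} $x^J$. If a $(P+1)$-th scan is ever called for, stop instead and return $\theta^\circ$.
\end{enumerate}
\end{algorithm}

Algorithm \ref{alg:sp} solves the SP in epochs of increasing accuracy. The length of epoch $p$ is fixed in advance as the larger of $2^p$ and the worst-case number of rounds that its steps need. Nodes idle in any unused rounds.

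\begin{algorithm}[ht]
\caption{Distributed algorithm for the SP with confidence parameter $\delta\in(0,1)$}\label{alg:sp}
\begin{enumerate}
\item {\bf Initialization:} Every node sets $\theta_j=\theta^\circ$. Perform steps 2--3 for $p=1,2,\dots$
\item {\bf Epoch $p$:} Run the penalty search for (\ref{eq:pen}). To answer a request $l$, run Algorithm \ref{alg:mm} independently $\lceil\log_2((p+2)^3/\delta)\rceil$ times with $F=\Phi_l/3$ and $\eps=\eps_p/21$. Compute $v$ at each output, and let $\vartheta_l$ be the first output with the least value of $\Phi_l$.
\item {\bf Update:} At the end of the epoch, set $\theta_j$ to the point returned by the search.
\end{enumerate}
\end{algorithm}

\begin{rem}[Origin of the ingredients]
Log-sum-exp smoothing and accelerated dual averaging go back to Nesterov \cite{Nes}, and inexact gradients are analyzed in \cite{DGN}. Replacing communication by local sub-gradient steps is the idea of \cite{LLZ,SBB}. Reusing one scan inside a small ball, and the exponent $2/3$, are due to \cite{CJJS}. The rejection rule (\ref{eq:acc}) is from \cite{ACJJS}. Contracted outer steps appear in \cite{DN,CJJS2}, and \cite{CJJS2} also controls the movement of its query points. Exponential keys were used for network aggregation in \cite{MS}, and Lemma \ref{lem:flood} is the classical pipelining argument \cite{Top}. The new parts are the network estimate of Lemma \ref{lem:est} and the simultaneous bounds on estimates and scans in Lemma \ref{lem:mm}.
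\end{rem}

\subsection{Convergence of Algorithm \ref{alg:sp}}
\begin{thm}[Convergence and rate]\label{thm:main}
Let Assumptions \ref{as:bd} and \ref{as:con} hold, and put $\omega_k=\ln(\delta^{-1}\ln(16k))$ and $\Lambda_k=\ln(16Nk)$. Under Algorithm \ref{alg:sp}, all nodes hold the same estimate after every round, and the following statements hold.
\begin{enumerate}
\item[(a)] There is an absolute constant $C$ such that, with probability at least $1-\delta$, for all $k\ge1$ and $j\in\cV$,
\begin{equation}\label{eq:rate}
\err(\theta_j^k)\le C\,GR\left(\frac{\omega_k^2}{\sqrt k}+\omega_k^3\Lambda_k^{1/2}\,\frac Dk+\omega_k^4\Lambda_k^4\Big(\frac sk\Big)^{3/2}\right).
\end{equation}
\item[(b)] If Assumption \ref{as:sl} also holds, then $\theta_j^k\to\theta^*$ almost surely for all $j\in\cV$.
\end{enumerate}
\end{thm}

The bounds $G,R,D,s,N$ are needed only for the finite-time guarantee. The next result uses the hypotheses of \cite[Theorem 3]{YTX} and no knowledge of these bounds.

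\begin{cor}[No prior bounds]\label{cor:free}
Let $\Theta$ be closed and convex, possibly unbounded. Suppose that the SP has an optimal solution, the sub-gradients are bounded on $\Theta$, Assumption \ref{as:sl} holds, and $\cG$ is strongly connected. Run epoch $p$ of Algorithm \ref{alg:sp} with $\delta=1/2$, with the guesses $D=s=N=p+1$ and $G=R=(\ln(p+2))^{1/4}$, and on the set $\{\theta\in\Theta:\|\theta-\theta^\circ\|\le R/2\}$. Then, almost surely, for all $j\in\cV$,
$$\theta_j^k\to\theta^*\quad\text{and}\quad\limsup_{k\to\infty}\frac{\sqrt k\;\err(\theta_j^k)}{(\ln\ln k)^2}<\infty.$$
\end{cor}

\subsection{Proof of Theorem \ref{thm:main}}
The proof has three parts. Lemmas \ref{lem:loc}--\ref{lem:est} analyze the gradient estimate. Lemmas \ref{lem:dec} and \ref{lem:mm} show that Algorithm \ref{alg:mm} is accurate and scans rarely. The last part sums over the epochs. In the first part, $x$ and $a$ are fixed, and we write
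$$Q_j(y)=S_j(y)+\frac{\|y-x\|^2}{2\tau},$$
so that $Q_j\ge h_j(x)$ on $\Theta$.

\begin{lem}[Local run]\label{lem:loc}
The output of a local run of node $j$ satisfies
\begin{gather}
h_j(z)\ge h_j(x)+(\bE g)'(z-x)-9\tau/T\quad\text{for all }z\in\Theta,\label{eq:l1}\\
\bE\|g-\nabla h_j(x)\|^2\le17/T,\qquad\bE\,Q_j(\bar y)-h_j(x)\le9\tau/T.\label{eq:l2}
\end{gather}
\end{lem}
\begin{proof}
We first ignore the cutoff. The index accepted at step $t$ has probabilities proportional to $e^{\phi_i(y_t)/\tau}$. Hence the conditional mean of $d_t$ is a sub-gradient of $S_j$ at $y_t$. Define
$$\Gamma_t(y)=\frac1{A_t}\sum_{l=1}^tl\big(S_j(y_l)+d_l'(y-y_l)\big)+\frac{\|y-x\|^2}{2\tau}.$$
Then $\bE\Gamma_T(y)\le Q_j(y)$ for every fixed $y\in\Theta$. The point $y_{t+1}$ minimizes $\Gamma_t$ over $\Theta$. With $b_t=\Gamma_t(y_{t+1})$, strong convexity gives
\begin{equation}\label{eq:sc}
\Gamma_t(y)\ge b_t+\frac{\|y-y_{t+1}\|^2}{2\tau},\qquad y\in\Theta.
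\end{equation}
Put $\xi=y_{t+1}-y_t$. Apply (\ref{eq:sc}) to $\Gamma_{t-1}$, whose weight $A_{t-1}$ is zero if $t=1$, and expand the new term around $y_t$. This gives
$$A_tb_t\ge A_{t-1}b_{t-1}+t\,Q_j(y_t)+t\Big(d_t+\frac{y_t-x}{\tau}\Big)'\xi+\frac{A_t\|\xi\|^2}{2\tau}.$$
The vector in parentheses has norm at most $2$, so the last two terms sum to at least $-2t^2\tau/A_t\ge-4\tau$. Summing over $t$ and using the convexity of $Q_j$, we obtain $b_T\ge Q_j(\bar y)-8\tau/T$.

Now fix $z\in\Theta$ and let $y=z-\tau\nabla h_j(z)$ be the point that attains $h_j(z)$. By (\ref{eq:sc}),
\begin{align*}
h_j(z)&=Q_j(y)+\frac{\|y-z\|^2-\|y-x\|^2}{2\tau}\\
&\ge\bE\Big[b_T+\frac{\|y-y_{T+1}\|^2+\|y-z\|^2-\|y-x\|^2}{2\tau}\Big]\\
&=\bE\Big[b_T+g'(z-x)+\frac{\|(y-z)-(y_{T+1}-x)\|^2}{2\tau}\Big]\\
&\ge\bE\,Q_j(\bar y)-\frac{8\tau}T+(\bE g)'(z-x)+\frac\tau2\,\bE\|g-\nabla h_j(z)\|^2.
\end{align*}
Since $Q_j(\bar y)\ge h_j(x)$, this proves (\ref{eq:l1}) and, with $z=x$, also (\ref{eq:l2}), with the constants $8,16,8$ in place of $9,17,9$.

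It remains to account for the cutoff. The number of acceptances in $900T$ draws stochastically dominates a binomial variable with mean $900e^{-4}T\ge16T$. By the Chernoff bound, the cutoff has probability at most $e^{-2T}\le\tau/T$. It therefore changes $\bE g$ by at most $\tau/T$ in norm, and $\|z-x\|\le1$. When it occurs, $\|g-\nabla h_j(x)\|\le1$ and $Q_j(\bar y)-h_j(x)\le\tau/2$. The stated constants follow.
\end{proof}

\begin{lem}[Agreement]\label{lem:flood}
After step 4 of Algorithm \ref{alg:est}, every node knows the $T$ smallest keys of the network and their vectors.
\end{lem}
\begin{proof}
The keys are almost surely distinct. Call the $T$ smallest ones \emph{small}, and fix a small key $\kappa$. We show by induction on $t$ that a node at distance $d$ from the origin of $\kappa$ has, after $t$ rounds, broadcast either $\kappa$ or at least $t-d$ small keys.

This is trivial for $t\le d$. For $t>d$, the only case to consider is that after $t-1$ rounds the node has broadcast exactly $t-1-d$ small keys, and not $\kappa$. If $d=0$, the node knows $\kappa$. If $d>0$, an in-neighbor at distance $d-1$ has already broadcast $\kappa$ or at least $t-d$ small keys. In each case the node knows a small key that it has not broadcast, so it broadcasts one in round $t$. This completes the induction.

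For $t=D+T$, both alternatives imply that the node has broadcast $\kappa$.
\end{proof}

The estimated weights of the nodes have relative errors of order $T^{-1/2}$. The next lemma shows that these errors enter the sub-gradient inequality only to second order.

\begin{lem}[Gradient estimate]\label{lem:est}
The common output of Algorithm \ref{alg:est} satisfies
\begin{gather}
S(z)\ge S(x)+(\bE\hat g)'(z-x)-C_0\tau/T\quad\text{for all }z\in\Theta,\label{eq:A}\\
\bE\|\hat g-\nabla S(x)\|^2\le C_0/T.\label{eq:B}
\end{gather}
\end{lem}
\begin{proof}
Let $Z_j=\rho_je^{-h_j(x)/\tau}$ and $Y_j=(Q_j(\bar y_j)-h_j(x))/\tau$. By Lemma \ref{lem:sm}, $Y_j\in[0,2]$ and $S_j(a)-h_j(x)\in[-\tau,3\tau/2]$. Also $\|\bar y_j-a\|\le2\tau$. Thus, given $\bar y_j$, the number $Z_j$ is an average of $T$ independent variables with values in $[e^{-3},e^4]$ and mean $e^{Y_j}$. Since $(e^Y-1)^2\le21Y$ on $[0,2]$, (\ref{eq:l2}) gives
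$$\bE(Z_j-1)^2\le e^8/T+21\,\bE Y_j\le3200/T.$$
Put $\hat\pi_j=\rho_j/\sum_i\rho_i=\pi_jZ_j/\bar Z$, where $\bar Z=\sum_i\pi_iZ_i\ge e^{-3}$. Then
$$\chi:=\sum_j\frac{(\hat\pi_j-\pi_j)^2}{\pi_j}=\frac{\sum_j\pi_j(Z_j-\bar Z)^2}{\bar Z^2}\le e^6\sum_j\pi_j(Z_j-1)^2,$$
so $\bE\chi\le1.3\cdot10^6/T$. The inequality $\ln u\le u-1$ and the Cauchy--Schwarz inequality give
$$\sum_j\hat\pi_j\ln\frac{\hat\pi_j}{\pi_j}\le\chi\quad\text{and}\quad\Big(\sum_j|\hat\pi_j-\pi_j|\Big)^2\le\chi.$$

Condition on all $\rho_j$ and $g_j$. The $T$ smallest keys are the first $T$ arrivals of the superposed Poisson processes, so their origins are independent with law $\hat\pi$. Hence $\hat g$ has conditional mean $\sum_j\hat\pi_jg_j$ and conditional mean squared deviation at most $1/T$. The vectors $g_j$ are independent of the rates, and therefore $\bE\hat g=\sum_j(\bE\hat\pi_j)(\bE g_j)$. By Jensen's inequality and (\ref{eq:l1}),
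\begin{align*}
S(z)-S(x)=\tau\ln\sum_j\pi_je^{(h_j(z)-h_j(x))/\tau}
&\ge\sum_j\hat\pi_j\big(h_j(z)-h_j(x)\big)-\tau\sum_j\hat\pi_j\ln\frac{\hat\pi_j}{\pi_j}\\
&\ge\sum_j\hat\pi_j(\bE g_j)'(z-x)-\frac{9\tau}T-\tau\chi.
\end{align*}
Taking expectations proves (\ref{eq:A}). For (\ref{eq:B}), write
$$\hat g-\nabla S(x)=\Big(\hat g-\sum_j\hat\pi_jg_j\Big)+\sum_j(\hat\pi_j-\pi_j)g_j+\sum_j\pi_j\big(g_j-\nabla h_j(x)\big).$$
The three terms have second moments at most $1/T$, $\bE\chi$ and $17/T$. Three times their sum is less than $C_0/T$.
\end{proof}

We turn to Algorithm \ref{alg:mm}. Let $u^*$ minimize $S$ over $\Theta$. In outer step $r$, put $\Delta_t=\|u_t-u_0\|$ and $W_r=\sum_{t=1}^{M_r}\Delta_t^2/t$. Define
$$U_r=\frac{S(x^r)-S(u^*)}{\lambda_r}+\|z^r-u^*\|^2\quad\text{and}\quad\eta=\frac{C_0\tau}T.$$

\begin{lem}[Stochastic decrease]\label{lem:dec}
If Algorithm \ref{alg:mm} is run without the limit on scans, then for $r=1,\dots,J$,
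$$\bE\Big[U_r+\frac{W_r}{2H}\Big]\le\bE\,U_{r-1}+\frac{2M_r\eta}{\lambda_r}.$$
\end{lem}
\begin{proof}
Write $\psi(u)=S(X(u))$, $\beta=\lambda_rA_M$ and $L_t(u)=\psi(w_t)+\gamma\hat g_t'(u-w_t)$. We apply Lemma \ref{lem:est} conditionally on the past. By (\ref{eq:A}),
\begin{equation}\label{eq:low}
\bE L_t(u)\le\bE\psi(u)+\eta
\end{equation}
for any $u\in\Theta$ that is determined before the $t$-th estimate. By (\ref{eq:sm}) and Young's inequality, for all $u\in\Theta$,
$$\psi(u)\le L_t(u)+\frac{2\gamma^2}\tau\|u-w_t\|^2+\eta_t,\qquad\eta_t=\frac\tau4\|\hat g_t-\nabla S(X(w_t))\|^2,$$
and $\bE\eta_t\le\eta$ by (\ref{eq:B}). We have $\bar u_t-w_t=t(u_t-u_{t-1})/A_t$ and $t^2\le2A_t$. Moreover, (\ref{eq:par}) gives $\beta\ge\lambda_rM^2/2\ge8\gamma^2/\tau$. Taking $u=\bar u_t$, we obtain
\begin{equation}\label{eq:up}
A_t\psi(\bar u_t)\le A_{t-1}L_t(\bar u_{t-1})+tL_t(u_t)+\frac\beta2\|u_t-u_{t-1}\|^2+A_t\eta_t.
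\end{equation}

The point $u_t$ minimizes over $\Theta$ the $\beta_t$-strongly convex function
$$\Psi_t(u)=\sum_{l=1}^tl\,L_l(u)+\frac{\beta_t}2\|u-u_0\|^2,$$
and $\Psi_0(u_0)=0$. Since $\beta_{t-1}\ge\beta$ and $\beta_t-\beta_{t-1}=\beta/(tH_M)\ge\beta/(tH)$,
\begin{equation}\label{eq:psi}
\Psi_t(u_t)\ge\Psi_{t-1}(u_{t-1})+\frac\beta2\|u_t-u_{t-1}\|^2+tL_t(u_t)+\frac{\beta\Delta_t^2}{2tH}.
\end{equation}
Subtract (\ref{eq:psi}) from (\ref{eq:up}), use (\ref{eq:low}) at $\bar u_{t-1}$, and sum over $t$. This yields
$$\bE\Big[A_M\psi(\bar u_M)+\frac{\beta W_r}{2H}\Big]\le\bE\Psi_M(u_M)+\eta\sum_{t=1}^M(A_{t-1}+A_t).$$
Since $\beta_M=2\beta$, strong convexity and (\ref{eq:low}) at $u^*$ give
$$\bE\Psi_M(u_M)\le A_M\big(\bE\psi(u^*)+\eta\big)+\beta\,\bE\big[\|z^{r-1}-u^*\|^2-\|z^r-u^*\|^2\big].$$
The terms in $\eta$ add up to $2\eta\sum_{t=1}^MA_t\le2\eta MA_M$. Finally, $\psi(\bar u_M)=S(x^r)$ and $\psi(u^*)\le(1-\gamma)S(x^{r-1})+\gamma S(u^*)$. Dividing by $\beta$ and using $(1-\gamma)/\lambda_r=1/\lambda_{r-1}$ completes the proof.
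\end{proof}

\begin{lem}[Min-max guarantee]\label{lem:mm}
With probability at least $1/2$, the output $x$ of Algorithm \ref{alg:mm} satisfies $F(x)\le\min_\Theta F+7\eps$. With $\Lambda=\ell+\ln(1/\eps)$, the number of rounds is always at most
$$K(1802T+D)+Ps=O\big(\eps^{-2}+D\sqrt\ell\,\eps^{-1}+s\,\eps^{-2/3}\Lambda^{5/2}\big).$$
\end{lem}
\begin{proof}
Consider the run without the limit on scans. We have $U_0\le2$ and $\lambda_r\ge\eps/2$ for $r\le J$. Hence $\sum_r2M_r\eta/\lambda_r\le4C_0K/(\ell T)\le1$. By Lemma \ref{lem:dec}, the nonnegative variable $U_J+\sum_rW_r/(2H)$ has mean at most $3$. By Markov's inequality, with probability at least $1/2$,
\begin{equation}\label{eq:ev}
S(x^J)-S(u^*)\le6\eps\quad\text{and}\quad\sum_{r=1}^JW_r\le12H.
\end{equation}
In view of (\ref{eq:apx}), the first inequality gives $F(x^J)\le\min_\Theta F+7\eps$.

Next we show that the limit on scans is not exceeded when (\ref{eq:ev}) holds. In any outer step,
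$$w_{t+1}-w_t=\frac2{t+2}(u_t-\bar u_t)+\frac2{t+1}(u_t-u_{t-1}),$$
and $\|\bar u_t-u_0\|\le\sum_{l\le t}l\Delta_l/A_t$. Therefore
$$\|w_{t+1}-w_t\|\le\frac{4\Delta_t+2\Delta_{t-1}}{t+1}+\frac{4\sum_{l\le t}l\Delta_l}{t(t+1)(t+2)}.$$
Using $\Delta_0=0$, the identity $\sum_{t\ge l}\frac1{t(t+1)(t+2)}=\frac1{2l(l+1)}$ and the Cauchy--Schwarz inequality, we get
$$\sum_{t=1}^{M-1}\|w_{t+1}-w_t\|\le8\sum_{t=1}^M\frac{\Delta_t}t\le8\sqrt{HW_r}.$$
Between two scans of the same outer step, the points $X(w_t)$ travel a distance greater than $\tau$. The total number of scans is thus at most
$$J+\frac{8\gamma}\tau\sum_{r=1}^J\sqrt{HW_r}\le J+\frac{8\sqrt{12}\,\gamma H\sqrt J}\tau\le P.$$

It remains to count rounds. We have $J\le1+2\eps^{-2/3}\ln(1/\eps)=O(1/\eps)$. Since $1-\sqrt{1-\gamma}\ge\gamma/2$, summing a geometric series gives
$$K\le J+8/\sqrt{\tau\lambda_J}=O(\sqrt\ell/\eps).$$
It follows that $H=O(\Lambda)$, $P=O(\eps^{-2/3}\Lambda^{5/2})$ and $KT=O(\eps^{-2}+\Lambda^{3/2}/\eps)$. The last term is absorbed by the others, because
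$$\Lambda^{3/2}/\eps=(\eps^{-2})^{1/4}(\eps^{-2/3}\Lambda^2)^{3/4}\le\eps^{-2}+\eps^{-2/3}\Lambda^2.$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The nodes agree by Lemma \ref{lem:flood}. Let $\theta^{[p]}$ be the output of epoch $p$, and call the epoch \emph{good} if $\theta^{[p]}$ satisfies (\ref{eq:good}). By Lemma \ref{lem:mm}, each request fails the hypothesis of Lemma \ref{lem:pen} with conditional probability at most $\delta/(p+2)^3$. So epoch $p$ is good with probability at least $1-\delta/(p+2)^2$. Consequently, all epochs are good with probability at least $1-\delta$. By the Borel--Cantelli lemma, almost surely all but finitely many are good. Two claims finish the proof.

{\em Claim 1:} If all epochs are good, then (\ref{eq:rate}) holds for all $k$.

By Lemma \ref{lem:mm}, the length of epoch $p$ is
\begin{equation}\label{eq:len}
O\Big(\ln^2\frac{p+2}\delta\cdot\big(4^p+D\sqrt\ell\,2^p+s\,2^{2p/3}(\ell+p)^{5/2}\big)\Big).
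\end{equation}
Suppose that exactly $p\ge0$ epochs are complete after round $k$. Then $2^p\le k$, so $\ln((p+3)/\delta)=O(\omega_k)$ and $\ell+p+1=O(\Lambda_k)$. The first $p+1$ epochs last more than $k$ rounds, whence
$$k=O\Big(\omega_k^2\big(4^p+D\Lambda_k^{1/2}2^p+s\,2^{2p/3}\Lambda_k^{5/2}\big)\Big).$$
Considering the largest of the three terms, we find
$$2^{-p}=O\Big(\frac{\omega_k}{\sqrt k}+\omega_k^2\Lambda_k^{1/2}\frac Dk+\omega_k^3\Lambda_k^{15/4}\Big(\frac sk\Big)^{3/2}\Big).$$
If $p\ge1$, then (\ref{eq:good}) gives $\err(\theta_j^k)\le2\eps_p+\alpha_p/2=O(\omega_k2^{-p})$. If $p=0$, the same bound holds because $\err\le1$. This proves the claim and part (a).

{\em Claim 2:} If Assumption \ref{as:sl} holds and all but finitely many epochs are good, then $\theta^{[p]}\to\theta^*$.

In this claim the constants may depend on the SP. Put $\sigma=-\max_{1\le i\le N}f_i(\hat\theta)>0$, $\mu_p=2\eps_p/(2\eps_p+\sigma)$ and
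$$\tilde\theta_p=(1-\mu_p)\theta^{[p]}+\mu_p\hat\theta.$$
For a good epoch, convexity shows that $\tilde\theta_p$ is feasible and that
$$f_0(\tilde\theta_p)\le f_0(\theta^*)+\eps_p+\mu_p\big(f_0(\hat\theta)-f_0(\theta^*)\big)\le f_0(\theta^*)+O(\eps_p).$$
Since $c'\tilde\theta_p\ge c^*$, it follows that $c'\tilde\theta_p\to c^*$ and
$$\|\tilde\theta_p-\theta^\circ\|^2\le\|\theta^*-\theta^\circ\|^2+O(\eps_p/\alpha_p).$$
As $\eps_p/\alpha_p\to0$, the sequence $\tilde\theta_p$ is bounded, and each of its cluster points is an optimal solution no farther from $\theta^\circ$ than $\theta^*$. The optimal set is closed and convex, so $\theta^*$ is the only such point. Since $\mu_p\to0$, the claim and part (b) follow.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:free}]
The epochs have predetermined lengths, and no epoch uses the output of an earlier one. If a wrong guess makes an operation undefined, the node idles until the epoch ends. For all large $p$, the guesses are valid bounds and the restricted set contains $\theta^*$. Undoing the rescaling leaves $f_0$ as in (\ref{eq:pen}), because $G=R$. Hence, almost surely for all large $p$, (\ref{eq:good}) holds with $\eps_p$ replaced by $\eps_p\sqrt{\ln(p+2)}=o(\alpha_p)$. The proof of Claim 2 does not use the boundedness of $\Theta$, so it gives $\theta^{[p]}\to\theta^*$.

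With constants depending on the SP, we also have $\err(\theta^{[p]})=O(\alpha_p)$. By (\ref{eq:len}), epoch $p$ lasts $O(4^p\ln^2(p+2))$ rounds. As in Claim 1, the last complete epoch after round $k$ satisfies $p\le\log_2k$ and $2^{-p}=O(\ln\ln k/\sqrt k)$ for large $k$. The rate follows.
\end{proof}

\subsection{Comparisons with the State of the Art}
\begin{enumerate}
\item[(a)] The error bounds of \cite[Corollary 2]{YTX} involve the regularity constant of \cite{Ned} and the reciprocal entries of a Perron vector, which can be exponentially large in $m$. Related constants occur in the $O(\ln k/\sqrt k)$ bound of \cite{MA}. None occurs in (\ref{eq:rate}). Moreover, (\ref{eq:rate}) concerns the points that the nodes hold, while the optimality bound of \cite[Corollary 2]{YTX} concerns averaged projections onto the feasible set.

\item[(b)] The order in $k$ also improves. For square-summable stepsizes, Hardy's inequality gives $\sum_k(k^{-1}\sum_{t\le k}\zeta^t)^2<\infty$. The rate $1/\sum_{t\le k}\zeta^t$ of \cite{YTX} therefore exceeds $\sqrt{\ln k/k}$ infinitely often, whereas Corollary \ref{cor:free} gives $(\ln\ln k)^2/\sqrt k$.

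\item[(c)] Finding the most violated constraint by max-consensus before each sub-gradient step takes $O((s+D)\eps^{-2})$ rounds. The nearly optimal centralized method is that of \cite[Theorem 4]{ACJJS}. Running it with parallel scans, and sending each sampled sub-gradient across the network, takes $\widetilde O(s\eps^{-2/3}+D\eps^{-2})$ rounds. For $D=\eps^{-1}$ and $s=\eps^{-4/3}$ these counts are of order $\eps^{-10/3}$ and $\eps^{-3}$, while Algorithm \ref{alg:sp} needs $\widetilde O(\eps^{-2})$ rounds.

\item[(d)] The optimal methods of \cite{SBB,LLZ,KBGF} minimize sums and count a sub-gradient of a whole local function as one query. Lan and Zhang \cite{LZ} treat maxima with optimal communication, but on a star network and with smooth or structured local functions. The method of \cite{LWL} treats smooth, possibly nonconvex maxima over undirected graphs and reaches $\eps$-stationarity in $O(\eps^{-3})$ iterations. Sampled maxima \cite{GPB} save evaluations when many functions are nearly active, which we do not assume.

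\item[(e)] Constraint-exchange and cutting-plane methods \cite{CSBC,BNA} solve a local program in each iteration and exchange sets of constraints. They belong to a different computing model and may be preferable for small $n$.
\end{enumerate}

The improvement has a price. A node buffers up to $T=\widetilde O(1/\eps)$ keys with their vectors, since it may discard all but the $T$ smallest, whereas a node in \cite[Algorithm 2]{YTX} stores one vector. Our absolute constants are also large and have not been optimized.

\subsection{Extension to Time-varying Graphs}
Let the graph change arbitrarily with time, subject to one condition: in any $D$ consecutive rounds, a message that is rebroadcast in every round by all nodes that know it reaches the whole network. If the union of every $B$ consecutive graphs is strongly connected, as in \cite{XYT}, one can take $D=mB$.

\begin{cor}[Time-varying graphs]
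Under this condition, Theorem \ref{thm:main} remains valid if a packet may carry $D$ keys with their vectors.
\end{cor}
\begin{proof}
Max-consensus still takes $D$ rounds. Replace step 4 of Algorithm \ref{alg:est} by $\lceil T/D\rceil$ blocks of $D$ rounds. Throughout a block, each node broadcasts the $D$ smallest unsettled keys that it knows. The $D$ smallest unsettled keys of the network are then always rebroadcast. All nodes know them at the end of the block and mark them as settled. So the conclusion of Lemma \ref{lem:flood} holds within $D+T$ rounds, and the graph is used nowhere else.
\end{proof}

\section{Lower Bounds for Distributed Algorithms}\label{sec:lb}
This section shows that (\ref{eq:rate}) is optimal up to logarithmic factors on every graph. The algorithms considered need only obey rule (a) of Problem \ref{prob} and communicate along the edges of $\cG$. They may use unlimited packets, identifiers, shared randomness and full knowledge of the graph.

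\begin{thm}[Lower bound]\label{thm:lb}
There are absolute constants $c_1,C_1>0$ with the following property. Let $\cG$ be strongly connected, with $m\ge2$ nodes and diameter $D$. Fix $n_1,\dots,n_m\ge1$ with maximum $s$, numbers $G,R>0$, a round $k\ge1$ and a dimension $n\ge C_1mk^5$. For every randomized algorithm there is an SP satisfying Assumptions \ref{as:bd} and \ref{as:sl} on which, with probability at least $1/4$,
$$\min_{j\in\cV}\err(\theta_j^k)\ge c_1GR\,\min\Big\{1,\ \frac1{\sqrt k}+\frac Dk+\Big(\frac sk\Big)^{3/2}\Big\}.$$
\end{thm}

For one processor, the first term is classical \cite{NY} and the third is due to \cite{CJJS}. The second adapts the two-node chains of \cite{AS,SBB} from sums to constraints. We prove all three together by a random rotation in the manner of \cite{WS}.

\begin{proof}
By scaling, take $G=R=3$. It suffices to treat the three terms separately, each truncated at one, and to use the instance for the largest. Write $\theta=(x,w)\in\bR^{n-1}\times\bR$ and set
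$$\Theta=\{\|x\|\le1,\ |w|\le1\},\qquad c'\theta=w,\qquad f_i(\theta)=\varphi_i(x)-w.$$
Queries return the sub-gradient of least norm. Any finite family of this kind is a realization of an SP: take $\cQ=[0,N)$ and $f(\cdot,q)=f_{\lfloor q\rfloor+1}$.

Let $u_1,\dots,u_L$ be a uniformly random orthonormal system in $\bR^{n-1}$. In this proof, put $\xi_0=L^{-1/2}$, $\xi_t=u_t'x$ and $\eta=\xi_0/(4L)$. We define \emph{links} $\Upsilon_1,\dots,\Upsilon_L$, each owned by one constraint. A constraint that owns no link has $\varphi_i=0$.
\begin{enumerate}
\item[(i)] Let $L=k+1$ and $\Upsilon_t=(\xi_0-\xi_t-t\eta)_+$. One constraint owns all links, and its function $\varphi_i$ is their maximum.
\item[(ii)] Let $L=2\lceil k/D\rceil$ and $\Upsilon_t=(\xi_{t-1}-\xi_t-\eta)_+$. Choose nodes $j_1,j_2$ such that the distance from $j_1$ to $j_2$ is $D$. One constraint of $j_1$ owns the odd links, and one constraint of $j_2$ owns the even links.
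\item[(iii)] Let $L=\lceil4k/s\rceil$, with links as in (ii). The owners are drawn independently and uniformly among the constraints of one node that holds $s$ constraints.
\end{enumerate}
In (ii) and (iii), $\varphi_i$ is the Euclidean norm of the vector of links owned by constraint $i$.

In all cases $L\le4k$. Each $\varphi_i$ is nonnegative, convex and $2$-Lipschitz, and it vanishes at the unit vector $x^*=\xi_0\sum_tu_t$. Hence Assumption \ref{as:bd} holds, $c^*=0$, and $f_i(x^*,1)=-1$ for all $i$. Moreover, $\err(x,w)\ge\frac12\max_i\varphi_i(x)$.

Suppose that $|\xi_L|<\eta/2$. Then $\xi_0-\xi_L-L\eta\ge\xi_0/2$. This is a lower bound on $\Upsilon_L$ in (i), and on $\sum_t\Upsilon_t$ in (ii) and (iii). Therefore $\max_i\varphi_i(x)$ is at least
\begin{equation}\label{eq:gap}
\frac1{2\sqrt L},\qquad\frac1{2\sqrt2\,L},\qquad\frac1{2L^{3/2}}
\end{equation}
in the three cases, and these are of the required orders. It remains to show that $|\xi_L|<\eta/2$ at every output with probability at least $1/4$.

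Consider a simulated execution in which each node has a counter, initially zero and invisible to the algorithm. When a node with counter $b$ queries the owner of link $b+1$, its counter becomes $b+1$. Each query is then answered as if the links with index above the counter were absent. After every exchange of packets, a node's counter becomes the maximum of its own and those of its in-neighbors. Call a query or output \emph{lucky} if $|\xi_t|\ge\eta/2$ for some $t$ above the counter that the node had when it chose the point.

{\em Claim 1:} With probability at least $3/4$ no point is lucky, and in that case the simulated and true executions coincide.

Fix the owners and the random seeds of the algorithm. Whether a counter is below $t$ at a given moment depends only on $u_1,\dots,u_{t-1}$. When it is below $t$, its value and the state of its node also depend only on these vectors. This follows by induction over the steps, because such a node has received only answers built from links below $t$ and packets from nodes with counters below $t$.

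Given $u_1,\dots,u_{t-1}$, the vector $u_t$ is uniform on the unit sphere of a space of dimension at least $n-L$. By Chebyshev's inequality, a given query or output is lucky through a given $t$ with probability at most $4/(\eta^2(n-L))$. There are at most $m(k+1)$ such points. So the probability of a lucky point is at most $64m(k+1)L^4/(n-L)$, which is at most $1/4$ if $C_1$ is large enough.

Now take a query that is not lucky, made with counter $b$. In (ii) and (iii), every link $t\ge b+2$ vanishes near the query point. In (i), every such link is at most $\Upsilon_{b+1}$ near that point. Link $b+1$ is included in the answer whenever the queried constraint owns it. Thus the simulated and true functions agree on a neighborhood of the point and give the same answer.

{\em Claim 2:} With probability at least $1/2$, all counters are below $L$ after round $k$.

In (i), the largest counter grows by at most one per round.

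In (ii), let $r_t$ be the first round in which some counter reaches $t$. For odd $t$, a node other than $j_1$ can first have a counter of at least $t$ only by receiving it from an in-neighbor. Only $j_2$ can then create the value $t+1$, so $r_{t+1}\ge r_t+D$. Hence $r_L\ge1+DL/2>k$.

In (iii), only the chosen node raises counters by queries, so its counter is the largest. Condition on the seeds, the vectors $u_t$ and the owners of links $1,\dots,b$. This determines the execution until the counter reaches $b$, and also the sequence of constraints queried while it stays at $b$. The owner of link $b+1$ is still uniform. So the counter leaves $b$ within $s/2$ queries with conditional probability at most $1/2$. The number of such short stages is therefore stochastically dominated by a binomial variable with parameters $L$ and $1/2$. Since $Ls/4\ge k$, reaching $L$ in $k$ rounds requires more than $L/2$ short stages. This has probability at most $1/2$.

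By the two claims, with probability at least $1/4$ every output of the true execution has $|\xi_L|<\eta/2$, and (\ref{eq:gap}) applies. Averaging over the vectors and the owners yields a fixed SP with the same property.
\end{proof}

\begin{rem}
The hard instances have a Slater point with margin $GR/9$, so a well-placed interior point does not help. If a node may evaluate all of its constraints in one round, as in \cite[Algorithm 1]{YTX}, it can treat their maximum as one constraint. Theorem \ref{thm:main} then applies with $s=1$, and cases (i) and (ii) show that $1/\sqrt k+D/k$ is the minimax rate up to logarithmic factors.
\end{rem}

\section{Application Example: Robust Least Squares}\label{sec:ex}
The identification example of \cite{YTX} leads to an SP of the form
$$\min_{x,w}\ w\quad\text{subject to}\quad\|y^{(i)}-U^{(i)}x\|\le w,\quad i=1,\dots,N,$$
where $y^{(i)}$ and $U^{(i)}$ are sampled outputs and input matrices. A query costs two matrix-vector products. The sub-gradients have norm at most $(1+\max_i\|U^{(i)}\|^2)^{1/2}$, and every point with large $w$ is a Slater point. If some $U^{(i)}$ is invertible, an optimal solution exists, and Corollary \ref{cor:free} applies on the whole space.

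Now restrict the variables to a ball containing a solution, and divide the samples evenly among $m\le N$ nodes. By Theorem \ref{thm:main}, relative accuracy $\eps$ takes $\widetilde O(\eps^{-2}+D\eps^{-1}+(N/m)\eps^{-2/3})$ rounds. This indicates how many processors are useful. On a graph of logarithmic diameter, the bound falls in proportion to $1/m$ until $m$ is about $N\eps^{4/3}$. On a directed cycle, where $D=m-1$, the last two terms balance at $m\approx\sqrt N\eps^{1/6}$.

\section{Conclusion}\label{sec:con}
We gave a distributed algorithm for the SP over directed graphs that converges almost surely to a prescribed optimal solution. Its rate $\widetilde O(1/\sqrt k+D/k+(s/k)^{3/2})$ separates the costs of nonsmoothness, network distance and local sample size, and it is minimax optimal up to logarithmic factors on every strongly connected graph. The lower bound concerns high dimension and the worst realization of the samples. The exact logarithmic factors, the rate in fixed dimension, and an implementation with small constants and buffers are not settled here.

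\end{document}
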